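# Strong convergence for the split feasibility problem: a self-adaptive method and the exact class of Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suantai, Shehu, Cholamjiak and Iyiola gave a self-adaptive Halpern-type method for consistent split feasibility problems in $p$-uniformly convex, uniformly smooth Banach spaces. It converges strongly to the Bregman projection of the anchor onto the solution set. We construct a Halpern-type method that does the same in every reflexive, strictly convex space with the Kadec–Klee property. Each step uses one Bregman projection and one subgradient of the distance to the target set. The second space is arbitrary, and no operator norm or geometric constant is needed. Consistency is not required either: the iterates converge to the projection onto the set of best approximate solutions whenever this set is nonempty.

We then show that the hypothesis on the space cannot be weakened for any deterministic or randomized method that learns the target set through finitely many metric projections per iteration. In dimension at least three, strong convergence to a solution of least norm can be guaranteed only in the spaces above. Convergence to some solution, strong or weak, can be guaranteed exactly in reflexive spaces.

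**Mathematics Subject Classification.** 47J25, 46B10, 46B20, 90C25.

**Keywords.** Split feasibility problem, strong convergence, self-adaptive method, Kadec–Klee property, reflexivity, inconsistent problem.

## 1. Introduction

Throughout, $E$ and $F$ are real Banach spaces, $C\subset E$ and $Q\subset F$ are nonempty closed convex sets, and $A:E\to F$ is a bounded linear operator with adjoint $A^*$. The split feasibility problem (SFP) asks for a point of $\Omega=C\cap A^{-1}(Q)$. It is *consistent* if $\Omega\ne\emptyset$. Put
$$r(x)=\operatorname{dist}(Ax,Q),\qquad r_*=\inf_C r,\qquad \Omega_*=\{x\in C: r(x)=r_*\}.$$
The points of $\Omega_*$ are the *best approximate solutions*. For a consistent problem, $\Omega_*=\Omega$.

The problem goes back to Censor and Elfving [5]. In Hilbert spaces the standard tool is Byrne's CQ-algorithm [4],
$$x_{n+1}=P_C\big(x_n-\mu_nA^*(I-P_Q)Ax_n\big),\tag{1.1}$$
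whose steps depend on $\|A\|$ and which in general converges only weakly. López et al. [9] removed the dependence on $\|A\|$ and obtained strong convergence by adding an anchor. Schöpfer et al. [17] carried (1.1) over to $p$-uniformly convex, uniformly smooth spaces.

Suantai et al. [19] combined these ideas. With $f=r^p/p$ and $1/p+1/q=1$, their scheme is
$$x_{n+1}=\Pi_CJ^q_{E^*}\Big[\alpha_nJ^p_Eu+(1-\alpha_n)\Big(J_E^px_n-\rho_n\frac{f^{p-1}(x_n)}{\|\nabla f(x_n)\|^p}\nabla f(x_n)\Big)\Big].\tag{1.2}$$
Their main result [19, Theorem 3.3] gives $x_n\to\Pi_\Omega u$ under the following assumptions:

- $E$ is $p$-uniformly convex and uniformly smooth;
- $F$ is reflexive, strictly convex and smooth;
- $\Omega\neq\emptyset$;
- $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\inf_n\rho_n(pq-C_q\rho_n^{q-1})>0$, where $C_q$ is a geometric constant.

Later self-adaptive schemes, such as [2, 14, 15], treat more general split problems but keep $p$-uniform convexity. Outer approximation methods reach further. They work in reflexive spaces under conditions on a Legendre function [3, 16], and the shrinking projection method works in suitably smooth, strictly convex, reflexive Kadec–Klee spaces [8]. These methods need a solution to exist, and the shrinking method projects onto a growing list of constraints. Regularization and related techniques cover inconsistent problems in Euclidean and Hilbert spaces [18, 25, 26].

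In this paper we determine in which spaces the conclusion of [19, Theorem 3.3] can be reached at all. Following Fan and Glicksberg [6], call $E$ an *E-space* if it is reflexive, strictly convex and has the Kadec–Klee property.

1. In every E-space, and for every $F$, a modification of (1.2) converges strongly to $\Pi_{\Omega_*}u$ whenever $\Omega_*\ne\emptyset$ (Theorem 3.2). It stores a fixed number of vectors and uses one Bregman projection onto $C$ and one subgradient of $\operatorname{dist}(\cdot,Q)$ per step. Under the hypotheses of [19] on $E$ it also has a polynomial rate (Proposition 3.3).
2. If $\dim E\ge3$ and $E$ is not an E-space, then no method that learns $Q$ through finitely many projections per iteration converges strongly to $\Pi_\Omega0$ for all consistent problems (Theorems 3.5 and 3.6).
3. Among such methods, one that converges to *some* solution of every consistent problem exists exactly when $E$ is reflexive. For a fixed separable $C$, the exact condition is weak compactness of the bounded closed convex subsets of $C$ (Corollary 3.7).

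The negative results hold even if $F$ is a Hilbert space, $A$ and $C$ are completely known, and randomization is allowed. The positive result concerns the modified scheme. The iteration (1.2) itself fails on inconsistent problems (Example 5.3).

Several ingredients have precedents. Averaging both the iterates and the linear minorants is due to Nesterov and Shikhman [13]. Controlling a duality gap while a regularization parameter moves is the idea of [12, 20]. The link between the Kadec–Klee property and the convergence of nearest points is classical [6, 22]. The negative results use a resisting oracle in the sense of Nemirovski and Yudin [11], combined with a "wait, then switch" diagonalization familiar from limiting recursion [7]. To our knowledge, the convergence of a scheme of this kind without uniform convexity, and the impossibility theorems, are new.

## 2. Preliminaries and lemmas

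The space $E$ has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. Every locally uniformly convex norm is strictly convex and has this property. In particular, uniformly convex spaces are E-spaces.

A closed convex set is *boundedly weakly compact* if its intersection with every closed ball is weakly compact. In a reflexive space this is automatic.

Fix $p\in(1,\infty)$ and let $1/p+1/q=1$. For $\xi\in E^*$ put
$$\Phi_\xi(x)=\tfrac1p\|x\|^p-\langle x,\xi\rangle .$$
Fix an anchor $u\in E$ and a functional $u^*\in J_E^p(u)$, that is, $\langle u,u^*\rangle=\|u\|^p$ and $\|u^*\|=\|u\|^{p-1}$. The Bregman distance to the anchor is
$$h(x)=\Phi_{u^*}(x)+\tfrac1q\|u\|^p .$$
It is convex, and $0\le h(x)\le M_0(1+\|x\|)^p$ for some constant $M_0$.

**Lemma 2.1.** *Let $E$ be strictly convex with the Kadec–Klee property, and let $C$ be boundedly weakly compact. Let $K\subset C$ be nonempty, closed and convex, and let $\xi\in E^*$.*

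(a) *$\Phi_\xi$ has a unique minimizer $R_K(\xi)$ on $K$.*

(b) *Suppose that $(x_n)\subset C$, that every weak subsequential limit of $(x_n)$ lies in $K$, and that $\limsup\Phi_\xi(x_n)\le\min_K\Phi_\xi$. Then $x_n\to R_K(\xi)$.*

(c) *$R_C:E^*\to C$ is bounded on bounded sets and norm-to-norm continuous.*

*Proof.* (a) The function $\Phi_\xi$ is coercive, strictly convex and weakly lower semicontinuous.

(b) By coercivity $(x_n)$ is bounded. Hence every subsequence has a further subsequence converging weakly to some $x\in K$. Lower semicontinuity gives $x=R_K(\xi)$ and $\Phi_\xi(x_n)\to\Phi_\xi(x)$ along this subsequence. Thus the norms converge along it, and the Kadec–Klee property applies.

(c) Boundedness follows from $\Phi_\xi(R_C\xi)\le\Phi_\xi(c)$ for a fixed $c\in C$, since $p>1$. If $\xi_n\to\xi$, then
$$\Phi_\xi(R_C\xi_n)\le\Phi_\xi(R_C\xi)+\|\xi_n-\xi\|\,\|R_C\xi_n-R_C\xi\|,$$
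and (b) applies with $K=C$. □

We write $\Pi_Ku=R_K(u^*)$ for the minimizer of $h$ on $K$. For $u=0$ it is the point of least norm. In a smooth E-space, $\Pi_K$ is the usual Bregman projection and $R_C=\Pi_CJ^q_{E^*}$, as in (1.2).

The function $d_Q=\operatorname{dist}(\cdot,Q)$ is convex and $1$-Lipschitz. So at each $w\in F$ it has a subgradient $j$, and $\|j\|\le1$. If $F$ is reflexive, strictly convex and smooth, one may take $j=0$ for $w\in Q$, and otherwise
$$j=J_F^p(w-P_Qw)/\|w-P_Qw\|^{p-1}.$$
In that case $j$ costs one metric projection, and for $w=Ax$ the vector $A^*j$ is a multiple of $\nabla f(x)$.

We use four known results.

**Lemma 2.2** ([24]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\sigma_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\sigma_n\to0$. Then $a_n\to0$.*

**Lemma 2.3** ([23]). *If $E$ is $p$-uniformly convex, there is $\mu>0$ such that*
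$$\|x\|^p+\|y\|^p-2\big\|\tfrac{x+y}2\big\|^p\ge p\mu\|x-y\|^p\qquad(x,y\in E).$$

**Lemma 2.4** (Kadec–Pełczyński; see [1, Theorem 1.5.6]). *A bounded subset of a Banach space that is bounded away from $0$ and is not relatively weakly compact contains a basic sequence.*

**Lemma 2.5** (Troyanski [21]). *A Banach space that is the closed linear span of a weakly compact set has an equivalent locally uniformly convex norm.*

## 3. Main results

We first give the method and prove its convergence. We then show that its hypotheses are necessary.

**Algorithm 3.1.** Choose $\nu>0$ and $x_1\in C$. Set $\xi_1=u^*$, $z_1=R_C(\xi_1)$, $t_1=1$ and $\alpha_1=1/4$. At step $n$ compute
$$\beta_n=\alpha_n\Big(1+\frac{1}{t_n^{\nu}(1+\|z_n\|)^{p}}\Big),\qquad \tau_n=\frac{1-\alpha_n}{1-\beta_n}\,t_n,\qquad y_n=(1-\beta_n)x_n+\beta_nz_n .$$
Choose $j_n\in\partial d_Q(Ay_n)$, and put
$$\eta_n=\alpha_nu^*+(1-\alpha_n)\xi_n-\beta_n\tau_nA^*j_n,\qquad v_n=R_C(\eta_n).\tag{3.1}$$

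- If $\|v_n-z_n\|\le t_n^{-1-\nu}$, *accept* the step: set
$$x_{n+1}=(1-\beta_n)x_n+\beta_nv_n,\quad z_{n+1}=v_n,\quad\xi_{n+1}=\eta_n,\quad t_{n+1}=\tau_n,\quad\alpha_{n+1}=\min\{2\alpha_n,\tfrac14\}.$$
- Otherwise *reject* it: keep $x_n,z_n,\xi_n,t_n$ unchanged and set $\alpha_{n+1}=\alpha_n/2$.

Formula (3.1) is a Halpern step of the same form as (1.2). The differences are that the subgradient is taken at an average, the output is an average, and the anchoring weight adjusts itself. Rejected steps are counted in the index $n$.

**Theorem 3.2.** *Let $E$ be an E-space and $F$ any Banach space. More generally, let $E$ be strictly convex with the Kadec–Klee property, and let $C$ be boundedly weakly compact. Then the sequence of Algorithm 3.1 lies in $C$ and satisfies:*

(i) *$t_n\to\infty$ and $r(x_n)\to r_*$;*

(ii) *if $\Omega_*\neq\emptyset$, then $x_n\to\Pi_{\Omega_*}u$ in norm and $r(x_n)-r_*=o(1/t_n)$;*

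(iii) *if $\Omega_*=\emptyset$, then $\|x_n\|\to\infty$.*

*In particular, $x_n\to\Pi_\Omega u$ whenever the SFP is consistent.*

*Proof.* By induction, $x_n,z_n\in C$, $z_n=R_C(\xi_n)$, $t_n\ge1$ and $\alpha_n<\beta_n\le2\alpha_n\le1/2$. Since $\tau_n-t_n=t_n(\beta_n-\alpha_n)/(1-\beta_n)$, we have
$$\frac{\alpha_nt_n^{1-\nu}}{(1+\|z_n\|)^p}\le\tau_n-t_n\le2\alpha_nt_n,\qquad \beta_n\tau_n\le3\alpha_nt_n .\tag{3.2}$$
The definition of $\tau_n$ also gives
$$(1-\alpha_n)t_n+\beta_n\tau_n=\tau_n.\tag{3.3}$$
Let $\gamma_n=\alpha_n$ if step $n$ is accepted, and $\gamma_n=0$ otherwise.

*Step 1: an affine minorant.* The affine function $\ell_n(x)=r(y_n)+\langle Ax-Ay_n,j_n\rangle$ satisfies $\ell_n\le r$. Put $L_1=0$. Let
$$L_{n+1}=(1-\alpha_n)L_n+\beta_n\tau_n\ell_n$$
after an accepted step, and $L_{n+1}=L_n$ after a rejected one. By (3.1), (3.3) and induction, the linear part of $L_n$ is $u^*-\xi_n$, and
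$$L_n\le t_nr,\qquad\|u^*-\xi_n\|\le t_n\|A\|.\tag{3.4}$$
Thus $h+L_n$ differs from $\Phi_{\xi_n}$ by a constant, and $z_n$ minimizes it on $C$. From (3.1), (3.2) and (3.4),
$$\|\eta_n-\xi_n\|\le4\alpha_nt_n\|A\|.\tag{3.5}$$

*Step 2: $t_n\to\infty$.* The sequence $(t_n)$ is nondecreasing. Suppose that it is bounded. Then $(\xi_n)$ is bounded by (3.4), and $(z_n)$ is bounded by Lemma 2.1(c). The first inequality of (3.2) now yields $\sum\gamma_n<\infty$.

By (3.5), $\sum\|\xi_{n+1}-\xi_n\|<\infty$, so $\xi_n$ converges in norm to some $\xi$. Since $\alpha_{n+1}\le\max\{2\gamma_n,\alpha_n/2\}$ and $\gamma_n\to0$, we also have $\alpha_n\to0$. Hence $\eta_n\to\xi$ by (3.5).

Continuity of $R_C$ at the single point $\xi$ gives $\|v_n-z_n\|\to0$. The thresholds $t_n^{-1-\nu}$ are bounded away from zero, so all sufficiently late steps are accepted. Then $(\alpha_n)$ is eventually nondecreasing, which contradicts $\alpha_n\to0$.

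Thus $t_n\to\infty$. As $t_{n+1}\le(1+2\gamma_n)t_n$, it follows that $\sum\gamma_n=\infty$.

*Step 3: the duality gap tends to zero.* Define
$$G_n=h(x_n)+t_nr(x_n)-(h+L_n)(z_n).$$
By Step 1, $G_n\ge0$. Consider an accepted step, and drop the index $n$ from $\alpha,\beta,\tau,t,\ell,v,y,z$. Since $z$ minimizes $h+L_n$ on $C$,
$$(h+L_{n+1})(v)\ge(1-\alpha)(h+L_n)(z)+\alpha h(v)+\beta\tau\ell(v).\tag{3.6}$$
Since $h$ is convex and nonnegative,
$$h(x_{n+1})\le(1-\alpha)h(x_n)+\alpha h(v)+(\beta-\alpha)h(v).\tag{3.7}$$
The functions $r$ and $\ell$ are $\|A\|$-Lipschitz and agree at $y$, and $x_{n+1}-y=\beta(v-z)$. Therefore
$$r(x_{n+1})\le\ell(x_{n+1})+2\beta\|A\|\|v-z\|\le(1-\beta)r(x_n)+\beta\ell(v)+2\beta\|A\|\|v-z\|.$$
Multiply this by $\tau$, use $(1-\beta)\tau=(1-\alpha)t$, add (3.7) and subtract (3.6). We obtain
$$G_{n+1}\le(1-\alpha)G_n+(\beta-\alpha)h(v)+2\beta\tau\|A\|\|v-z\|.$$
The acceptance test gives $\|v-z\|\le t^{-1-\nu}\le1$, so $h(v)\le2^pM_0(1+\|z\|)^p$. The definition of $\beta$ and (3.2) then give
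$$G_{n+1}\le(1-\gamma_n)G_n+\gamma_n\,(2^pM_0+6\|A\|)\,t_n^{-\nu}.$$
This inequality holds trivially for rejected steps. By Step 2 and Lemma 2.2, $G_n\to0$.

*Step 4: conclusion.* For $x\in C$ we have $(h+L_n)(z_n)\le h(x)+t_nr(x)$, and so
$$h(x_n)+t_nr(x_n)\le h(x)+t_nr(x)+G_n.\tag{3.8}$$
Dividing by $t_n$ and using $h\ge0$ gives $\limsup r(x_n)\le r(x)$ for every $x\in C$. This proves (i).

Since $r$ is weakly lower semicontinuous, every weak subsequential limit of $(x_n)$ lies in $\Omega_*$. If $\Omega_*=\emptyset$, there is therefore no bounded subsequence, which proves (iii).

If $\Omega_*\ne\emptyset$, take $x=x^\dagger:=\Pi_{\Omega_*}u$ in (3.8):
$$0\le t_n\big(r(x_n)-r_*\big)\le h(x^\dagger)-h(x_n)+G_n.$$
Hence $\limsup h(x_n)\le h(x^\dagger)$, and Lemma 2.1(b) gives $x_n\to x^\dagger$. The right-hand side then tends to zero, which completes (ii). □

Under the convexity hypothesis of [19], the growth of $t_n$ can be estimated. We make no claim that the resulting exponent is optimal.

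**Proposition 3.3.** *If $E$ is $p$-uniformly convex and $\Omega_*\neq\emptyset$, then $r(x_n)-r_*=o\big(n^{-1/(p(1+\nu))}\big)$.*

*Proof.* Put $k=p(1+\nu)$. Below, $c_1,c_2,c_3$ are positive and independent of $n$. Lemma 2.3 and the minimality of $R_C\xi$ give
$$\Phi_\xi(x)-\Phi_\xi(R_C\xi)\ge\mu\|x-R_C\xi\|^p\qquad(x\in C).\tag{3.9}$$
Taking $\xi=\xi_n$ and $x=x^\dagger$, and using (3.4), we get $\mu\|x^\dagger-z_n\|^p\le h(x^\dagger)+G_n$. So $(z_n)$ is bounded.

Adding (3.9) for $(\xi,x)=(\xi_n,v_n)$ and for $(\xi,x)=(\eta_n,z_n)$ gives
$$2\mu\|v_n-z_n\|^{p-1}\le\|\eta_n-\xi_n\|.$$
By (3.5), step $n$ is accepted whenever $\alpha_n\le c_1t_n^{\nu-k}$. Induction then yields $\alpha_n\ge c_2t_n^{\nu-k}$ for all $n$. By (3.2), each accepted step increases $t_n$ by at least $c_3t_n^{1-k}$, and so increases $t_n^k$ by at least $kc_3$.

Thus the number $m$ of accepted steps before step $n$ is $O(t_n^k)$. Also $\alpha_n\le2^{2m-n-1}$, so $n\le2m+\log_2(1/\alpha_n)=O(t_n^k)$. Now apply Theorem 3.2(ii). □

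We turn to necessity. Fix $E$, $C$, a Hilbert space $F$ and $A$. A *method* is a rule that, in round $n=1,2,\dots$, chooses a query $g_n\in F$, receives the answer $P_Qg_n$, and outputs a point $x_n\in E$. Its choices are arbitrary functions of the answers received so far and of a random seed. We require only that queries and outputs be random variables whenever the preceding answers are. For deterministic methods this is no restriction.

The rule may depend on $E,C,F,A$ in any way. In particular, it has free use of $A$, $A^*$, $\|A\|$, duality mappings and all projections onto $C$. Any scheme using finitely many projections onto $Q$ per iteration is a method: repeat its current iterate between queries, and insert dummy queries if necessary. This includes (1.1), (1.2) and Algorithm 3.1, as well as inertial, hybrid and shrinking projection schemes.

Given $\pi\in E^*$ and a sequence $(f_k)\subset E^*$, choose $\lambda_k>0$ with $\sum\lambda_k^2\|f_k\|^2<\infty$. Define
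$$Tx=\big(\pi(x),\lambda_1f_1(x),\lambda_2f_2(x),\dots\big)\in\ell_2,\qquad F=\ell_2\oplus_2\mathbb R,\qquad Ax=(Tx,0).\tag{3.10}$$
We write $w_0$ for the first coordinate of $w\in\ell_2$, and call $\theta$ the *height* of $(w,\theta)\in F$. A *strategy* is a rule that assigns a nonempty closed convex set $Z_n\subset\ell_2$ to the distributions of $x_1,\dots,x_{n-1}$, for each $n$.

**Lemma 3.4.** *Let $A$ be as in (3.10). For every method and every strategy there are a number $s\in[\frac12,1]$, a nonempty closed convex set $Q\subset F$ and a random sequence $(x_n)$ with the following properties.*

(a) *If $Z_n$ are the sets assigned to $(x_n)$ by the strategy, then*
$$A^{-1}(Q)=\{x\in E:\ \pi(x)=s\text{ and }Tx\in Z_n\text{ for all }n\}.$$

(b) *With probability at least $11/12$, the outputs of the method applied to $Q$ are $x_1,x_2,\dots$.*

*Proof.* We construct inductively

- closed convex sets $Q_0=\ell_2\times[0,\infty)\supset Q_1\supset\cdots$,
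- nondegenerate closed intervals $I_0=[\frac12,1]\supset I_1\supset\cdots$,
- events $\mathcal G_0\supset\mathcal G_1\supset\cdots$, with $\mathcal G_0$ certain.

The $n$th query is answered by $\bar g_n=P_{Q_n}g_n$, and $x_n$ is the resulting output. We shall ensure that $\mathbb P(\mathcal G_{n-1}\setminus\mathcal G_n)\le2^{-n}/12$, and that on $\mathcal G_n$ the points $\bar g_1,\dots,\bar g_n$ lie in $Q_n$ and have positive height.

At the start of round $n$, the random query $g_n$ and the set $Z_n$ are determined. Write $(w,\theta)=P_{Q_{n-1}}g_n$. Among sufficiently many disjoint short subintervals of $I_{n-1}$, choose $I_n$ such that $|I_n|\le|I_{n-1}|/2$ and $\mathbb P(w_0\in I_n)\le2^{-n}/24$. For $\varepsilon>0$ put
$$\psi_n(w')=\operatorname{dist}(w',Z_n)+\operatorname{dist}(w'_0,I_n),\qquad Q^\varepsilon=\{(w',\theta')\in Q_{n-1}:\theta'\ge\varepsilon\psi_n(w')\}.$$
The set $Q^\varepsilon$ is closed and convex.

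Fix a seed in $\mathcal G_{n-1}$ for which $w_0\notin I_n$. The earlier answers have positive height, so they lie in $Q^\varepsilon$ for small $\varepsilon$. Moreover $(w,\theta+\varepsilon\psi_n(w))\in Q^\varepsilon\subset Q_{n-1}$, and hence
$$\|P_{Q^\varepsilon}g_n-(w,\theta)\|^2\le\operatorname{dist}(g_n,Q^\varepsilon)^2-\operatorname{dist}(g_n,Q_{n-1})^2\to0\qquad(\varepsilon\to0).$$
Since $\psi_n$ is continuous and $\psi_n(w)>0$, the point $P_{Q^\varepsilon}g_n$ has positive height for small $\varepsilon$.

By dominated convergence, we can choose one $\varepsilon>0$ for which both conclusions hold for all such seeds outside an event of probability at most $2^{-n}/24$. Let $Q_n=Q^\varepsilon$, and let $\mathcal G_n$ consist of the remaining seeds. This completes the induction.

Put $Q=\bigcap Q_n$ and $\{s\}=\bigcap I_n$. The event $\bigcap\mathcal G_n$ has probability at least $11/12$. On it, every $\bar g_n$ lies in $Q$, so $Q\ne\emptyset$. As $Q\subset Q_n$, on this event we also have $\bar g_n=P_Qg_n$. This proves (b). Finally, $(w,0)\in Q$ if and only if $\psi_n(w)=0$ for all $n$, which proves (a). □

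We shall use repeatedly that if infinitely many events each have probability at least $c$, then with probability at least $c$ infinitely many of them occur.

**Theorem 3.5.** *Let $E$ be a Banach space, and let $C\subset E$ be a separable closed convex set that is not boundedly weakly compact. Then there are a Hilbert space $F$ and a bounded linear operator $A:E\to F$ with the following property. For every method there is a closed convex $Q\subset F$ such that the SFP has exactly one solution and, with probability at least $1/4$, the outputs do not converge weakly to it.*

*Proof.* Translating $C$ by a vector and $Q$ by its image, we may assume that $0\in C$. Let $B$ be the intersection of $C$ with a closed ball about $0$, chosen so that $B$ is not weakly compact. The weak\* closure of $B$ in $E^{**}$ contains some $x^{**}\notin E$. Choose $\pi\in E^*$ with $x^{**}(\pi)=2$.

The set $S_1=\{x\in B:\pi(x)>1\}$ has $x^{**}$ in its weak\* closure, so it is not relatively weakly compact. Neither is
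$$S=\{x/\pi(x):x\in S_1\}\subset B,$$
because $S_1\subset[1,M]\cdot S$ for some $M$. By Lemma 2.4 there is a bounded basic sequence $(e_i)_{i\ge1}$ in $C$ with $\pi(e_i)=1$ for all $i$.

Let $Y$ be its closed linear span. Extend the coordinate functionals to $E$, and denote their values at $x$ by $x(i)$. Since $C$ is separable, there are $\chi_k\in E^*$, $k\geq1$, that vanish on $Y$ and whose common zeros in $C$ all lie in $Y$. Define $A$ by (3.10), with $(f_k)$ enumerating the coordinate functionals and the $\chi_k$.

The strategy imposes homogeneous linear equations and inequalities on these functionals and $\pi$. The set $Z_n$ is the closed convex cone in $\ell_2$ that expresses all conditions imposed up to round $n$. Initially we impose $\chi_k(x)=0$ for all $k$, and $x(1)\ge0$. The rounds are grouped into phases $m=1,2,\dots$.

- In the first round of phase $m$, take the two smallest unused indices $a_m<b_m$, so that $a_1=1$. Impose
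$$x(a_m)=2^{1-m}x(1),\qquad 2x(1)+x(b_m)\le\pi(x).\tag{3.11}$$
If $m>1$, also impose $x(b_{m-1})=0$.
- In every other round of the phase, impose $x(i)=0$ for the smallest unused index $i$.
- The phase ends after round $n$ if $\mathbb P\big(x_n(1)<\frac18\big)\ge\frac12$.

Every index is eventually used. Let $s$, $Q$ and $(x_n)$ be given by Lemma 3.4. Each $x\in\Omega$ lies in $Y$, so $x=\sum x(i)e_i$ and $\sum x(i)=\pi(x)=s$.

*Case 1: some phase $m$ never ends.* Each $x\in\Omega$ has the form
$$x=x(1)\sum_{k\le m}2^{1-k}e_{a_k}+x(b_m)e_{b_m}.$$
Hence $s=(2-2^{1-m})x(1)+x(b_m)$. Together with (3.11) and $x(1)\ge0$, this forces $x(1)=0$. Conversely, $se_{b_m}$ lies in $C$ and satisfies all the conditions. So $\Omega=\{se_{b_m}\}$, and the first coordinate of the solution is $0$.

On the other hand, $\mathbb P(x_n(1)\ge\frac18)>\frac12$ for all large $n$. Thus, with probability at least $\frac12$, we have $x_n(1)\ge\frac18$ infinitely often.

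*Case 2: every phase ends.* Now $x(b_m)=0$ for all $m$, so each $x\in\Omega$ equals $x(1)\sum_k2^{1-k}e_{a_k}$ with $2x(1)=s$. Conversely, $s\sum_k2^{-k}e_{a_k}$ lies in $C$ and satisfies all the conditions. It is therefore the unique solution, and its first coordinate is $s/2\ge\frac14$.

On the other hand, with probability at least $\frac12$, we have $x_n(1)<\frac18$ infinitely often.

In both cases, with probability at least $\frac12$, the sequence $(x_n)$ does not converge weakly to the solution. Lemma 3.4(b) finishes the proof. □

**Theorem 3.6.** *Let $E$ be a reflexive space with $\dim E\ge3$ that is not an E-space. Then there are a closed subspace $C\subset E$, a Hilbert space $F$ and a bounded linear operator $A:E\to F$ with the following property. For every method there is a closed convex $Q\subset F$ such that $\Omega\neq\emptyset$ and, with probability at least $1/4$, the outputs do not converge in norm to a point of least norm in $\Omega$.*

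*Proof.* There are unit vectors $a,a',a_1,a_2,\dots$, a norm-one functional $\varphi$ and a number $\delta\in(0,2]$ such that
$$a_n\rightharpoonup a',\qquad\varphi(a)=\varphi(a')=1,\qquad\|a_n-a\|\ge\delta\quad\text{for all }n.$$
Indeed, if $E$ is not strictly convex, let $a,a'$ be the ends of a segment in the unit sphere and put $a_n=a'$. If the Kadec–Klee property fails, normalize a sequence that witnesses this, pass to a subsequence, and let $a=a'$ be its weak limit.

Put $\kappa=\delta/200$ and $\varepsilon_k=\kappa^k$. Since $\dim E\ge3$, some nonzero $\chi\in E^*$ vanishes at $a$ and $a'$. Choose $v$ with $\|v\|\le\kappa$ and $\chi(v)\ne0$. Adding a suitable multiple of $\chi$ to $\varphi$, we obtain $\pi\in E^*$ with
$$\pi(a)=\pi(a')=\pi(v)=1.$$

For odd $k$ let $c_k=a$. For even $k$ let $c_k=a_n/\pi(a_n)$, with $n$ so large that $\pi(a_n)>0$, $\big|\|c_k\|-1\big|\le\kappa\varepsilon_k$ and $\varphi(c_k)\ge1-\kappa\varepsilon_k$. Define $y_k=(1-\varepsilon_k)c_k+\varepsilon_kv$. Then $\pi(y_k)=1$ and
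$$1-(1+2\kappa)\varepsilon_k\le\varphi(y_k)\le\|y_k\|\le1-(1-2\kappa)\varepsilon_k.\tag{3.12}$$
In particular $\|y_k\|\in[1-2\kappa,1]$. Also, $y_k$ is within $3\kappa$ of $a$ for odd $k$, and within $3\kappa$ of some $a_n$ for even $k$. Hence
$$\|y_{k+1}-y_k\|\ge194\kappa.\tag{3.13}$$

Let $Y_m$ be the closed convex hull of $\{y_k:k\ge m\}$. We claim that *every point $y$ of least norm in $Y_m$ is within $8\kappa$ of $y_m$.* Write $y=\lambda y_m+(1-\lambda)y'$ with $\lambda\in[0,1]$ and $y'\in Y_{m+1}$. By (3.12), $\varphi(y')\ge1-2\kappa\varepsilon_m$, and therefore
$$1-(\lambda+2\kappa)\varepsilon_m\le\varphi(y)\le\|y\|\le\|y_m\|\le1-(1-2\kappa)\varepsilon_m .$$
Thus $1-\lambda\le4\kappa$. The claim follows because $\|y'-y_m\|\le2$.

Next consider the segments $S_m=[\frac12,1]\cdot y_m$. Let $\rho,\rho'\in[\frac12,1]$ and $D=\|\rho y_m-\rho'y_{m+1}\|$. Comparing norms gives $|\rho-\rho'|\le D+2\kappa$, and so
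$$\tfrac12\|y_m-y_{m+1}\|\le D+|\rho-\rho'|\le2D+2\kappa.$$
By (3.13), $D\ge47\kappa$. Consequently the sets $N_m=\{x:\operatorname{dist}(x,S_m)\le10\kappa\}$ satisfy
$$\operatorname{dist}(N_m,N_{m+1})\ge27\kappa.\tag{3.14}$$

Let $C$ be the closed linear span of the $y_k$. Define $A$ by (3.10), with functionals $f_k$ that separate the points of $C$. The set $W_m=[\frac12,1]\cdot Y_m$ is convex and weakly compact, so $T(W_m)$ is closed and convex.

The strategy plays $Z_n=T(W_m)$ throughout phase $m$, and ends this phase after round $n$ if $\mathbb P(x_n\in N_m)\ge\frac23$. Let $s$, $Q$ and $(x_n)$ be given by Lemma 3.4. Since $T$ is injective on $C$ and $\pi=1$ on $Y_1$, we have
$$\Omega=s\bigcap_mY_m,$$
where $m$ runs over the phases that occur. By weak compactness, $\Omega\ne\emptyset$.

*Case 1: some phase $m$ never ends.* Then $\Omega=sY_m$. By the claim, all its points of least norm are within $8\kappa$ of $S_m$. But with probability at least $\frac13$, we have $x_n\notin N_m$ infinitely often. On this event $(x_n)$ converges to none of these points.

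*Case 2: every phase ends.* Let $n_m$ be the last round of phase $m$. For each $m$, the event that both $x_{n_m}\in N_m$ and $x_{n_{m+1}}\in N_{m+1}$ has probability at least $\frac13$. With probability at least $\frac13$, infinitely many of these events occur. Then $(x_n)$ is not a Cauchy sequence, by (3.14).

By Lemma 3.4(b), in both cases the method fails with probability at least $\frac13-\frac1{12}=\frac14$. □

We now combine the two directions. Say that $C$ *admits* a mode of convergence if, for every Hilbert space $F$ and every $A$, some method achieves it almost surely for each $Q$ with $\Omega\ne\emptyset$. Say that $E$ admits it if all its nonempty closed convex subsets do.

**Corollary 3.7.** *Let $E$ be a real Banach space.*

(a) *A separable closed convex set $C\subset E$ admits strong convergence to a solution if and only if it admits weak convergence to a solution, if and only if it is boundedly weakly compact.*

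(b) *$E$ admits strong convergence to a solution if and only if it admits weak convergence to a solution, if and only if it is reflexive.*

(c) *If $\dim E\ge3$, then $E$ admits strong convergence to a solution of least norm if and only if it is an E-space.*

*In each case, when a method exists, a deterministic one exists.*

*Proof.* Let $C$ be boundedly weakly compact and let $c\in C$. The closed linear span $X$ of $C$ is generated by the weakly compact set $\{x\in C:\|x-c\|\le1\}$. Renorm $X$ by Lemma 2.5 and apply Theorem 3.2 in $X$ with $u=0$. This proves sufficiency in (a) and (b). Sufficiency in (c) is Theorem 3.2 with the given norm and $u=0$.

Necessity in (a) is Theorem 3.5. A nonreflexive space has a separable nonreflexive closed subspace, so Theorem 3.5 also gives necessity in (b), and reflexivity in (c). The rest of (c) is Theorem 3.6. □

## 4. Applications

The split equality problem of Moudafi [10] asks for $x\in C_1$ and $y\in C_2$ with $A_1x=A_2y$. Here $C_i\subset E_i$ are nonempty closed convex sets and $A_i:E_i\to E_3$ are bounded linear operators. In [19, Section 4] it is treated for $p$-uniformly convex, uniformly smooth spaces $E_1,E_2$, under the assumption that a solution exists.

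Put $E=E_1\oplus_pE_2$, $C=C_1\times C_2$, $F=E_3$, $A(x,y)=A_1x-A_2y$ and $Q=\{0\}$. Then $R_C=(R_{C_1},R_{C_2})$, and $j_n$ is a norming functional of the current discrepancy. The two projections in Algorithm 3.1 are therefore computed separately.

**Theorem 4.1.** *Let $E_1,E_2$ be E-spaces and $E_3$ any Banach space. If $\|A_1x-A_2y\|$ attains its infimum on $C_1\times C_2$, then Algorithm 3.1 converges strongly to the Bregman projection of the anchor onto the set of minimizing pairs. Otherwise the norms of its iterates tend to infinity.*

*Proof.* The space $E$ is reflexive and strictly convex. Suppose that $(x_n,y_n)\rightharpoonup(x,y)$ and $\|x_n\|^p+\|y_n\|^p\to\|x\|^p+\|y\|^p$. Weak lower semicontinuity of each term forces $\|x_n\|\to\|x\|$ and $\|y_n\|\to\|y\|$. Hence both components converge in norm, and $E$ is an E-space. Apply Theorem 3.2. □

## 5. Examples

The following examples show where the hypotheses above hold and where they fail.

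**Example 5.1.** Let $E=\big(\bigoplus_{k\ge2}\ell_k^k\big)_{\ell_2}$, where $\ell_k^k$ is $\mathbb R^k$ with the $\ell_k$-norm. As an $\ell_2$-sum of finite-dimensional strictly convex spaces, $E$ is an E-space, so Theorem 3.2 applies. It contains the spaces $\ell_\infty^k$ uniformly, and hence has no equivalent uniformly convex norm. Thus [19, Theorem 3.3] does not apply under any renorming.

**Example 5.2.** Let $F$ be the space of continuous functions on a compact space, and let $Q=\{w:w\le b\}$ with $b\in F$. Then $d_Q(w)=\|(w-b)_+\|_\infty$. For $w\notin Q$, evaluation at a maximum point of $w-b$ is a subgradient. In any E-space, Algorithm 3.1 therefore handles a continuum of linear inequalities $Ax\le b$, consistent or not, using one most violated inequality per step.

**Example 5.3.** Let $E=C=\mathbb R$, $F=\mathbb R^2$, $p=2$, $Ax=(x,0)$ and $Q=\{(0,1)\}$. Then $\Omega=\emptyset$ and $\Omega_*=\{0\}$. The iteration (1.2) becomes
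$$x_{n+1}=\alpha_nu+(1-\alpha_n)\Big(x_n-\rho_n\frac{x_n^2+1}{2x_n}\Big),$$
which is undefined at $x_n=0$. Under the conditions of [19] we have $\inf\rho_n>0$, so $x_n\to0$ would force $|x_{n+1}|\to\infty$. Hence (1.2) cannot converge to $0$. Algorithm 3.1 does.

**Example 5.4.** Give $\ell_2$ the equivalent strictly convex norm
$$\|x\|^2=\max\Big\{x_1^2,\sum_{i\ge2}x_i^2\Big\}+\sum_{i\ge1}2^{-i}x_i^2 .$$
For the unit vectors we have $e_1+e_n\rightharpoonup e_1$ and $\|e_1+e_n\|\to\|e_1\|$, so the Kadec–Klee property fails. By Corollary 3.7, this space admits strong convergence to a solution, but not to the solution of least norm.

**Example 5.5.** By Corollary 3.7(a), the choice $C=E$ does not admit even weak convergence to a solution when $E$ is $c_0$, $\ell_1$, $L_1[0,1]$ or $C[0,1]$. On the other hand, an order interval in $L_1[0,1]$ is weakly compact, and so it admits strong convergence.
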